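# TIGHTER RUNTIME BOUNDS AND PROVABLE CROSSOVER SPEED-UPS FOR EVOLUTIONARY NEURAL ARCHITECTURE SEARCH ON MULTICLASS CLASSIFICATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Crossover is a common component of evolutionary neural architecture search (ENAS), but existing runtime analyses of ENAS do not show that it helps. On the benchmark MCC with $M$ classes and size parameter $r$, the known bound for $(\mu+\lambda)$-ENAS with crossover is $O(r^2M^3(\mu+\lambda)\ln\mu\ln(rM))$, and it uses a special tie-breaking rule. We prove a bound that is smaller by a factor $\Omega(rM^2)$ and holds for every tie-breaking rule and every initial population. For constant population sizes, it gives the tight worst-case runtime $\Theta(M(r+\ln M))$, which also improves the best bound for $(1+1)$-ENAS. For $2\le\mu\le M^{O(1)}$ and $\lambda=O(\mu)$, it gives $O(M\ln M+\mu rM/\sqrt{\ln\mu})$, whereas the worst-case runtime without crossover is $\Theta(M\ln M+\mu rM)$. Crossover thus yields an unbounded speed-up without any diversity mechanism. Under the random initialization used in the earlier analysis, the speed-up can be polynomial.

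## 1 INTRODUCTION

Evolutionary neural architecture search (ENAS) designs neural networks by repeatedly varying and selecting a population of architectures (Liu et al., 2023). Many ENAS algorithms use crossover as well as mutation. Runtime analysis, which bounds the expected number of fitness evaluations needed to find an optimum, offers a way to decide whether this pays off.

For classical evolutionary algorithms (EAs), the corresponding question has been studied on OneMax with $d$ bits. The mutation-only $(\mu+1)$ EA needs $\Theta(\mu d+d\ln d)$ evaluations (Witt, 2006), and Antipov & Doerr (2021) gave tight bounds for the $(\mu+\lambda)$ EA. With small populations, uniform crossover saves a constant factor (Sudholt, 2017; Corus & Oliveto, 2020). Doerr et al. (2015) obtained an asymptotic gain with a purpose-built algorithm. For large populations, Opris & Antipov (2026) proved a hill-climbing bound of the mutation-only order for an algorithm that recombines distant parents. We know of no bound that improves the term $\mu d$ asymptotically for the standard elitist algorithm with crossover.

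For ENAS, Lv et al. (2025) introduced the multiclass classification benchmark MCC and proved that $(1+1)$-ENAS solves it in expected time $O(rM\ln(rM))$. The closest work to ours is Anonymous (2027), which analyzes $(\mu+\lambda)$-ENAS with crossover. For uniform tie-breaking, $\mu=\omega(r)$ and $\lambda=\omega(rM)$, it gives the bound

$$O\big(r^2M^3(\mu+\lambda)\max\{\ln\mu\ln(rM),\,rM/\mu\}\big).$$

For duplicate-based tie-breaking, it gives $O(r^2M^3(\mu+\lambda)\ln\mu\ln(rM))$. Both exceed its bound $O(rM(\lambda+\mu\ln(rM)))$ for the algorithm without crossover. Two questions remain: (1) what is the correct order of the runtime, and (2) does crossover provably reduce it?

Our contributions are the following.

1. We prove one upper bound for all population sizes, tie-breaking rules and initial populations (Theorem 1). The main new argument shows that beneficial mutations accumulate while they are still rare, even under adversarial tie-breaking.
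2. We prove lower bounds (Theorem 2). They show that Theorem 1 is tight for constant population sizes and that crossover saves a factor $\Omega(\sqrt{\ln\mu})$ for large populations (Corollary 1).
3. For the initialization of Anonymous (2027), we prove a polynomial separation between the algorithms with and without crossover (Theorem 3).

## 2 PRELIMINARIES

### 2.1 MULTICLASS CLASSIFICATION PROBLEM

In MCC (Lv et al., 2025), the unit disk is cut into $n=2rM$ equal sectors, where $r,M\ge2$. Each sector splits into a triangle and a segment, and these pieces are labeled with $M$ classes. We need only the resulting fitness function.

Put $d=M-1$ and $N=2rd$, and write $a^+=\max\{a,0\}$. An architecture $x$ consists of $d$ cells. Cell $m$ is a triple $(n_A^m,n_B^m,n_C^m)\in\mathbb N_0^3$ of block counts.

**Definition 1 (Fitness; Lv et al., 2025).** *Let $\mathrm{Ar}_{\rm tri}=\frac12\sin\frac{2\pi}{n}$ and $\mathrm{Ar}_{\rm seg}=\frac\pi n-\mathrm{Ar}_{\rm tri}$. The fitness of $x$ is*

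$$\mathcal F(x)=\big(\mathrm{Ar}_{\rm tri}(\mathbb I_x+2r)+\mathrm{Ar}_{\rm seg}(\mathbb J_x+2r-\epsilon_x)\big)/\pi,$$

*where*

$$\mathbb I_x=\sum_{m=1}^d\min\{n_B^m+n_C^m,2r\},\qquad \mathbb J_x=\sum_{m=1}^d\min\{n_A^m+\min\{n_B^m,r\},2r\},$$

*and $\epsilon_x=(\min\{n_B^d-r,\,r-n_C^d\})^+$.*

Both $\mathbb I_x$ and $\mathbb J_x-\epsilon_x$ lie in $[0..N]$, and $x$ is optimal exactly when both equal $N$.

### 2.2 (μ+λ)-ENAS

We study the algorithm of Anonymous (2027). It keeps $\mu$ individuals. In each generation it creates $\lambda$ offspring independently, each as follows.

1. Draw two parents independently and uniformly.
2. With probability $p_c$, take each cell from one of the two parents by an independent fair coin. Otherwise copy one parent.
3. Mutate each cell independently with probability $p=c/d<1$.

The $\mu$ fittest parents and offspring survive. Ties may be broken by any rule, which may be randomized and may depend on the past.

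**Definition 2 (Mutation).** *A mutation picks one of the three block types and one of three actions, uniformly and independently. The actions are to add a block of that type, to delete one, or to convert one to a random other type. The last two have no effect if there is no such block.*

Throughout, $c>0$ and $p_c\in[0,1)$ are constants, and hidden constants may depend on them. Anonymous (2027) uses $p_c=1/2$, and $p_c=0$ is the mutation-only algorithm. Time is measured in evaluations. The runtime $T$ is $\mu$ plus $\lambda$ times the number of generations until the population contains an optimum. We write

$$w=\mu+\lambda,\qquad h=\lambda/\mu,\qquad q=(1-p_c)(1-p)^d=\Omega(1).$$

The gain from crossover is expressed through

$$\Lambda=\max\left\{1,\frac{\ln\min\{\mu,M\}}{1+\ln(1+h)}\right\}\ \text{ if }p_c>0,\qquad \Lambda=1\ \text{ if }p_c=0. \tag{1}$$

## 3 RUNTIME ANALYSIS OF (μ+λ)-ENAS

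This section outlines the argument, states the upper bound, and compares it with lower bounds. All proofs are in Appendix A.

### 3.1 ANALYSIS OUTLINE

**Step 1: Phases and deficits.** Like Lv et al. (2025), we use two phases. Phase 1 ends when all members have $\mathbb I=N$, and Phase 2 ends when all members are optimal. In Phase 1, the *deficit* of cell $m$ is $\delta_m(x)=(2r-n_B^m-n_C^m)^+$. In Phase 2, it is

$$\delta_m(x)=\big(2r-n_A^m-\min\{n_B^m,r\}\big)^++\mathbf 1_{\{m=d\}}(r-n_C^m)^+ \tag{2}$$

if $n_B^m+n_C^m\ge2r$, and $\infty$ otherwise. A cell is *deficient* if its deficit is positive and finite. Let $D(x)=\sum_m\delta_m(x)$. Write $D_{\max}$ and $\bar D$ for the maximum and the mean of $D$ over the population.

**Lemma 1.** *In each phase the following hold.*

1. *Selection keeps $\mu$ candidates of smallest $D$. The phase ends when $D_{\max}=0$.*
2. *Members of the population satisfy $0\le\delta_m\le2r$. A mutation either makes the deficit of its cell infinite or raises it by at most one.*
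3. *Every deficient cell has a designated mutation, its* repair*, which has probability $1/9$ and lowers its deficit by exactly one.*

In particular, $D_{\max}$ and $\bar D$ never increase.

**Step 2: A baseline bound.** We combine fitness levels with an exponential potential on populations. The potential shows that the last part of the deficit is removed in $O(M(r+\ln M))$ evaluations, even when $r$ is large.

**Lemma 2.** *If some member has $D\le\alpha N$, where $0<\alpha\le1$, then the expected remaining time of the phase is*

$$O\big(M\ln M+N\ln w+w\ln(2\mu)+wN\alpha\ln(2/\alpha)\big).$$

**Step 3: Distance gives progress.** Let $H(x,y)=|\{m:\delta_m(x)\ne\delta_m(y)\}|$, which is the distance used by Anonymous (2027). Progress is at least proportional to the square root of this distance. This is an elitist form of the response-to-selection principle (Mühlenbein & Schlierkamp-Voosen, 1993).

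**Lemma 3.** *Let $p_c>0$, and let $x,y$ be independent uniform members of the population. The expected decrease of $\bar D$ in one generation is*

$$\Omega\Big(\frac\lambda w\,\mathbb E\big[\sqrt{H(x,y)}+(\bar D-D(x))^+\big]\Big).$$

**Step 4: Repairs create distance.** An individual carrying a repair is strictly better than the same individual without it. It therefore survives whenever the latter could, however ties are broken. We use this to show that, if a fraction $\kappa$ of the cells is deficient, a typical member gathers $\Omega(\kappa L)$ new repairs in $\Theta(Lw)$ evaluations. When $L$ is a small multiple of $\Lambda$, these repairs have had no time to spread, so two random members carry different ones.

The underlying intuition, that recombination joins beneficial mutations from separate lineages, goes back to Fisher (1930) and Muller (1932).

**Lemma 4.** *Let $p_c>0$. There are constants $\eta\in(0,1)$ and $L_0\ge1$ with the following property. Suppose that $L=\lfloor\eta\Lambda\rfloor\ge L_0$ and that $\bar D=\kappa N$ with $\kappa\ge L^{-2/3}$. Then there is a positive multiple $\Delta$ of $\lambda$, determined by the current population, such that the next $\Delta$ evaluations decrease $\bar D$ by $\Omega(\sqrt{\kappa L}\,\Delta/w)$ in expectation.*

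### 3.2 ANALYSIS RESULT

Lemma 4 removes all but a small fraction of the deficit, and Lemma 2 removes the rest.

**Theorem 1.** *For all $r,M\ge2$ and $\mu,\lambda\ge1$, every tie-breaking rule and every initial population, $(\mu+\lambda)$-ENAS on MCC satisfies*

$$\mathbb E[T]=O\left(M\ln M+(\mu+\lambda)\Big(\frac{rM}{\sqrt\Lambda}+\ln\mu\Big)\right).$$

We note three consequences. First, for $\mu\ge2$ the bound is smaller than both crossover bounds of Anonymous (2027) by a factor $\Omega(rM^2)$, and it needs no diversity mechanism.

Second, for constant $\mu$ and $\lambda$ it equals $O(M(r+\ln M))$, improving the bound $O(rM\ln(rM))$ of Lv et al. (2025). The lower bound $\Omega(rM\ln M)$ stated there for bit-wise mutation is consistent with ours when $r$ or $M$ is fixed. By Theorem 1, it cannot hold when both grow.

Third, the proof uses only the properties in Lemma 1. It therefore applies to OneMax on $d$ bits, with $2r$ and $1/9$ both replaced by $1$. For $2\le\mu\le d^{O(1)}$ and constant $p_c\in(0,1)$, the standard $(\mu+1)$ genetic algorithm needs $O(d\ln d+\mu d/\sqrt{\ln\mu})$ evaluations.

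### 3.3 MUTATION-ONLY (μ+λ)-ENAS

Proving a speed-up requires a lower bound. Part (a) below applies with or without crossover, and part (b) applies without it.

**Theorem 2.** *The following hold for every tie-breaking rule.*

*(a) If all initial block counts are at most $r/2$, then $\mathbb E[T]=\Omega(M(r+\ln M))$.*

*(b) If $p_c=0$, $2\mu\le2^{N/16}$, and all initial individuals have $\mathbb I\le7N/8$, then*

$$\mathbb E[T]=\Omega\left(\frac{(\mu+\lambda)rM}{1+\ln(1+\lambda/\mu)}\right).$$

Combining the two theorems gives the following.

**Corollary 1.** *For constant $\mu$ and $\lambda$, the worst-case expected runtime over initial populations is $\Theta(M(r+\ln M))$. For $M\to\infty$, $2\le\mu\le M^{O(1)}$ and $\lambda=O(\mu)$, it is*

$$\Theta(M\ln M+\mu rM)\ \text{ without crossover},\qquad O\Big(M\ln M+\frac{\mu rM}{\sqrt{\ln\mu}}\Big)\ \text{ with crossover}.$$

In this range, crossover saves a factor $\Omega(\sqrt{\ln\mu})$ as soon as $\mu\ge\ln^2M$. The same holds for block counts drawn uniformly from $[1..r]$, as in the lower bounds of Lv et al. (2025). There $\mathbb E[\mathbb I]\le3N/4$, so by Hoeffding's inequality the condition on $\mathbb I$ in (b) fails with probability at most $\mu e^{-d/32}$.

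## 4 INITIAL POPULATION DIVERSITY IN CROSSOVER-BASED ENAS

Theorem 1 relies only on diversity created during the run. This section considers diversity that is present from the start.

### 4.1 UNIFORM INITIALIZATION

Anonymous (2027) draws all block counts independently and uniformly from $[0..\lfloor rM/2\rfloor]$. For $M\ge3$, this makes MCC easy for random sampling, because each initial individual is optimal with constant probability.

A small population may nevertheless contain no optimum. Its members then typically have a few bad cells each. Mutation must find these cells and rebuild them, whereas crossover can replace them in one step.

### 4.2 ANALYSIS RESULT

**Theorem 3.** *Let $M\ge3$, use the initialization of Section 4.1, and fix any tie-breaking rule.*

*(a) If $p_c>0$, $\mu\ge4$ and $\lambda\ge M^\beta$ for a constant $\beta>0$, then $\mathbb E[T]\le\mu+O\big(e^{-\Omega(\mu)}\lambda(1+r/M)\big)$.*

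*(b) If $p_c=0$, then $\mathbb E[T]\ge e^{-O(\mu)}\,r(\lambda+M)$.*

For $\mu=4$, $\lambda=\lceil M^\beta\rceil$ and $r\le M$, the expected runtime is $O(M^\beta)$ with crossover and $\Omega(rM)$ without it. In the regime $\mu=\omega(r)$, $\lambda=\omega(rM)$ of Theorem 1 of Anonymous (2027), part (a) gives $\mathbb E[T]=\mu+o(\lambda)$.

## 5 CONCLUSION

We determined the worst-case runtime of $(\mu+\lambda)$-ENAS on MCC for constant population sizes. We also determined it for the mutation-only algorithm with polynomial $\mu$ and $\lambda=O(\mu)$. For large populations, crossover is asymptotically faster under every tie-breaking rule.

These speed-ups compare algorithms with the same $\mu$ and $\lambda$. By Theorem 2(a), no choice of population sizes beats the worst-case order of $(1+1)$-ENAS. We have no matching lower bound for large populations with crossover, so it remains open whether the factor $\sqrt{\ln\mu}$ can be increased.

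## A APPENDIX

### A.1 PROBABILISTIC TOOLS

Besides Wald's identity and the additive drift theorem, we use two standard facts (see Boucheron et al., 2013).

*Khintchine's inequality.* For real numbers $a_m$ and independent uniform signs, $\mathbb E|\sum_m\pm a_m|\ge(\frac12\sum_ma_m^2)^{1/2}$.

*A maximal inequality.* Let $(W_i,\xi_i)$, $1\le i\le\ell$, be i.i.d. with $W_i$ real. Let $\mathcal O$ be a family of sets that induces at most $Q$ subsets on any $\ell$ points. Then

$$\mathbb E\sup_{O\in\mathcal O}\sum_{i=1}^\ell\Big(W_i\mathbf 1_O(\xi_i)-\mathbb E[W_i\mathbf 1_O(\xi_i)]\Big)\le2\sqrt{2\ell\,\mathbb E[W_1^2]\ln Q}. \tag{3}$$

Indeed, symmetrization bounds the left side by $2\,\mathbb E\sup_O\sum_i\pm W_i\mathbf 1_O(\xi_i)$. Given the sample, this supremum is a maximum of at most $Q$ sub-Gaussian variables with variance factor $\sum_iW_i^2$.

### A.2 PROOFS

#### A.2.1 Proof of Lemma 1

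Let $\vartheta=2\pi/n$. Since $n\ge8$,

$$\frac{\mathrm{Ar}_{\rm tri}}{\mathrm{Ar}_{\rm seg}}=\frac{\sin\vartheta}{\vartheta-\sin\vartheta}\ge\frac6{\vartheta^2}-1>n>N.$$

Fitness therefore orders architectures lexicographically by $(\mathbb I,\mathbb J-\epsilon)$, as observed by Lv et al. (2025). In Phase 1 we have $D=N-\mathbb I$, and all claims follow, with the addition of a B-block as the repair.

In Phase 2, candidates with $D=\infty$ are worse than every parent. All other candidates have $n_B^d-r\ge r-n_C^d$. Hence $\epsilon=(r-n_C^d)^+$ and $D=N-(\mathbb J-\epsilon)$, which proves (1).

If the second term of Eq. (2) is positive, then $n_B^d>r$ and the first term is at most $r$. So finite deficits are at most $2r$. The expression in Eq. (2) is non-increasing and 1-Lipschitz in each count, and a mutation lowers at most one count, by one. This proves (2).

For (3), the repair adds an A-block if the first term is positive, and a C-block otherwise. □

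#### A.2.2 Proof of Lemma 2

The first claim adapts the takeover and replica arguments of Sudholt (2017) and Witt (2006).

**Claim 1.** *Suppose that some member has $D\le j$. For $1\le k\le\mu$, the expected time until $k$ members have $D\le j$ is $O(w\ln(2k))$. If $1\le j\le N$, the expected time until some member has $D<j$ is $O(w\ln(2N/j)+N/j)$.*

*Proof.* Selection keeps all candidates with $D\le j$, up to a total of $\mu$. While at least $i$ members have $D\le j$, each offspring is a copy of one of them with probability at least $qi/\mu$. Their number thus reaches $\min\{2i,\mu\}$ in expected time at most $\mu/q+\lambda$. This proves the first statement.

For the second, wait for $k=\min\{\mu,\lceil N/j\rceil\}$ such members. Unless we are done, each has $D=j$ and hence at least $j/(2r)$ deficient cells. Each offspring then has $D<j$ with probability at least $\frac k\mu\cdot\frac j{2r}\cdot\frac{qp}9$. The further expected time is $O(\lambda+\mu N/(kj))=O(w+N/j)$. □

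The next claim uses an exponential potential. Doerr et al. (2018) used such a potential for the $(1+1)$ EA on multi-valued OneMax, and we extend the idea to populations with crossover.

**Claim 2.** *If $D_{\max}\le J$, the expected remaining time of the phase is $O(d(r+\ln d)+w^4J)$.*

*Proof.* Let $Z$ be the set of positions that are deficient in some member, and let $\zeta>0$ be a small constant. Call a generation *quiet* if at its start

- all members have the same value of $D$,
- $p|Z|\le\zeta/w^2$, and
- if $p_c>0$, all members have the same deficit vector $(\delta_1,\dots,\delta_d)$.

Let $T_1$ and $T_2$ be the times spent in quiet and in other generations. Both have finite mean by Claim 1.

*Generations that are not quiet.* Fix a value $j$ of $D_{\max}$. Suppose first that all members have $D=j$.

If $p|Z|>\zeta/w^2$, a random parent has at least $|Z|/\mu$ deficient cells on average. An offspring then has $D<j$ with probability at least $qp|Z|/(9\mu)=\Omega(w^{-3})$.

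Otherwise $p_c>0$ and two members have different deficit vectors. Their crossover has total deficit $j$ plus a nontrivial weighted sum of random signs, and this sum is negative with probability at least $1/4$. An offspring then has $D<j$ with probability $\Omega(\mu^{-2})$.

Once some member has $D<j$, Claim 1 shows that $D_{\max}$ drops in expected time $O(w^2)$. Summing over $j$ gives $\mathbb E[T_2]=O(w^3J)$.

*The potential.* Let $e_m$ be the maximum of $\delta_m$ over the population, and put

$$\Psi=1+D_{\max}+\sum_m(2^{e_m}-1-e_m).$$

Then $0\le\ln\Psi=O(r+\ln d)$.

*Increases of $\ln\Psi$.* In one generation, $e_m$ rises by at most one, and only if a surviving offspring was mutated at $m$. Such a rise adds $2^{e_m}-1$ to $\Psi$. Since $\sum_me_m\le\mu D_{\max}$, we have $\sum_m(2^{e_m}-1)\le\mu\Psi$. So the positive part of the change of $\ln\Psi$ has mean at most $\lambda p\mu$.

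In a quiet generation, every offspring has $D=D_{\max}$ before mutation. An offspring that raises $e_m$ therefore needs a second mutation, at a position in $Z$, to survive. The bound improves to $\lambda p\mu\cdot p|Z|\le\zeta\lambda p$.

*Decreases of $\ln\Psi$.* Consider a quiet generation with $D_{\max}=j\ge1$. For an offspring index $i$, a member $x$, and a deficient cell $m$ of $x$, consider the following event:

- offspring $i$, called $z$, is a copy of $x$ whose only mutation is the repair of cell $m$; and
- no other offspring is mutated in the present set $Z$ from now until $D_{\max}<j$.

These events are disjoint. The first condition has probability at least $qp/(9\mu)$. Given it, the expected number of other offspring concerned is $O(w^2)$ by Claim 1. By Wald's identity, the second condition then fails with probability $O(\zeta)\le1/2$.

On this event, every individual created before $D_{\max}<j$ has the same deficits on $Z$ as $z$ or as an old member. For $p_c>0$, this holds because the old members share one deficit vector, which differs from that of $z$ in a single entry. When $D_{\max}$ drops, all members therefore have the deficit vector of $z$. The potential is then

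$$1+\psi(x)-2^{\delta_m(x)-1},\qquad\text{where }\psi(x)=\sum_{m'}(2^{\delta_{m'}(x)}-1)\le\Psi-1 .$$

Summed over the deficient cells $m$ of $x$, the resulting drops of the potential total at least

$$\Psi-1-\psi(x)+\psi(x)/2\ge(\Psi-1)/2\ge\Psi/4 .$$

The corresponding drops of $\ln\Psi$ total at least $1/4$. No other quiet generation starts before $D_{\max}$ drops. Summing over $i$ and $x$, the decreases of $\ln\Psi$ from this quiet generation until the next one, or until the end of the phase, have expected sum at least $\lambda qp/72$.

*Balance.* The sum of all decreases is at most the initial value of $\ln\Psi$ plus the sum of all increases. With $\zeta\le q/144$, this gives

$$\frac{qp}{144}\,\mathbb E[T_1]\le O(r+\ln d)+p\mu\,\mathbb E[T_2],$$

and the claim follows. □

To prove Lemma 2, apply the second part of Claim 1 to the integers $j$ with $N/w^4<j\le\alpha N$. This takes expected time $O(wN\alpha\ln(2/\alpha)+N\ln w)$. After a further $O(w\ln(2\mu))$, we have $D_{\max}\le N/w^4$. Claim 2 then finishes the phase in time $O(M\ln M+N)$. □

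#### A.2.3 Proof of Lemma 3

Match $\min\{\mu,\lambda\}$ offspring with distinct, uniformly chosen members. Selection does at least as well as replacing each matched member by its offspring whenever this lowers $D$. As $\min\{\mu,\lambda\}/\mu\ge\lambda/w$, the expected decrease of $\bar D$ is at least

$$\frac\lambda w\,\mathbb E\big[(D(x')-D(z))^+\big],$$

where $z$ is an offspring and $x'$ is an independent uniform member.

With probability $q$, the offspring is an unmutated copy of a uniform member $x$. By Jensen's inequality, the conditional expectation is then at least $\mathbb E[(\bar D-D(x))^+]$.

With probability $p_c(1-p)^d=\Omega(1)$, it is an unmutated crossover of $x$ and $y$. Then

$$D(z)=\tfrac12(D(x)+D(y))+\xi,\qquad\xi=\tfrac12\sum_m\pm(\delta_m(x)-\delta_m(y)).$$

Here $D(x')-D(z)$ has mean zero, so the mean of its positive part is half the mean of its absolute value. Since $\xi$ is symmetric given $x,y,x'$, the latter mean is at least $\mathbb E|\xi|$. Khintchine's inequality gives $\mathbb E|\xi|\ge\mathbb E\sqrt{H(x,y)/8}$. □

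#### A.2.4 Proof of Lemma 4

We condition on the past and use the deficit function of the current phase throughout. Put $\nu=\min\{\mu,M\}$, so that $N\ge\nu\ge e^L$. The notation $o(\cdot)$ refers to $L\to\infty$, uniformly in all other parameters.

If $\mathbb E[H(x,y)]\ge d^{3/4}$ for independent uniform members $x,y$, then $\mathbb E\sqrt{H(x,y)}\ge d^{1/4}$, because $H\le d$. Lemma 3 then proves the assertion with $\Delta=\lambda$. We may therefore fix a member $x^*$ whose mean distance to the population is at most $d^{3/4}$.

**Rounds and the window.** A *round* consists of $\lceil\sqrt\mu/\lambda\rceil$ generations and has $\ell\ge\sqrt\mu$ offspring. If it has more than one generation, then $\ell<2\sqrt\mu$. Put $g=\ell/\mu$.

The *window* consists of the next $\tau=2L\lceil1/g\rceil$ rounds. Its length is $\Delta=\tau\ell\le4Lw$. Let $P_t$ be the population after $t$ rounds, and put $G=(1+h)^{\Delta/\lambda}$. Bernoulli's inequality and Eq. (1) give

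$$2L\le\tau g\le(1+g)^\tau\le G\le e^{4L(1+\ln(1+h))}\le\nu^{4\eta}. \tag{4}$$

The exponents in the terms $G^{O(1)}$ below depend only on $c$ and $p_c$. We choose $\eta$ so small that every term $G^{O(1)}\nu^{-1/8}$ that occurs is $o(1)$.

**Labels.** In $P_0$, label cell $m$ of $x$ *fresh* if $\delta_m(x)=\delta_m(x^*)$, and *stale* otherwise. Labels are inherited with their cells. A fresh deficient cell that receives its repair becomes *marked* and remembers its previous content. Every other mutation makes a cell stale.

Thus a fresh cell at position $m$ has deficit $\delta_m(x^*)$, and a marked one has deficit $\delta_m(x^*)-1$. Let $R(x)$ be the number of marked cells of $x$.

**Marks stay rare.** Consider $P_0$ together with all offspring of the window, whether or not they survive. Let $X_m$ count those whose cell $m$ is marked, and let $Y_m$ count those whose cell $m$ is not fresh. Put

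$$u_m=X_m/\mu+p,\qquad v_m=Y_m/\mu+p+1/\mu.$$

Follow the running values of $u_m$ and $v_m$ through the window. In one generation, the offspring are conditionally independent. Each is marked at $m$ with probability at most $u_m$, and is not fresh at $m$ with probability at most $v_m$.

The increments of $u_m$ and $v_m$ thus have means at most $hu_m$ and $hv_m$. Their product has mean at most $h^2u_mv_m+hu_m/\mu\le(h^2+h)u_mv_m$. So in each generation, the means of $v_m$ and $u_mv_m$ grow by factors of at most $1+h$ and $(1+h)^3$.

Initially $u_m=p$ and $\sum_mv_m\le d^{3/4}+c+d/\mu$. The final values, to which $u_m$ and $v_m$ refer from now on, therefore satisfy

$$\mathbb E\sum_mv_m=O(Gd\nu^{-1/4}),\qquad\mathbb E\sum_mu_mv_m=O(G^3\nu^{-1/4}). \tag{5}$$

For an offspring $z$ of $x$ and $y$, $R(z)$ is at most $R(x)+R(y)$ plus a $\mathrm{Bin}(d,p)$ variable. Hence the conditional mean of $(1+R(z))^2$ is at most a constant $C\ge1$ times the population average of $(1+R)^2$. In expectation, that average grows by a factor of at most $1+Ch\le(1+h)^C$ per generation. Consequently,

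$$\mathbb E[(1+R(z))^2]\le G^{O(1)} \tag{6}$$

for an offspring $z$ drawn from the population at any fixed generation of the window.

**Claim 3 (Marks accumulate).** *Let $\sigma=\frac{cg}{9(g+1/q)}$ and $s_t=t\sigma$. Let $\varphi(x)$ be the fraction of the cells of $x$ that are fresh and deficient. For fixed $t^*\le\tau$ and $\rho\ge0$, a uniform member $x$ of $P_{t^*}$ satisfies*

$$s_{t^*}\,\mathbb E\big[\varphi(x)\mathbf 1_{\{R(x)\le\rho\}}\big]\le\rho+1+G^{O(1)}\nu^{-1/8}.$$

*Proof.* A *pointed architecture* is a pair $(x,m)$ in which $x$ is a labeled architecture whose cell $m$ is fresh and deficient. If cell $m$ of $x$ is marked, let $x^{(m)}$ be $x$ with this cell restored to its fresh state. Then $D(x^{(m)})=D(x)+1$. For a function $f\ge0$ on pointed architectures, define

$$a_x(f)=\frac1d\sum_{m\text{ fresh, deficient}}f(x,m),\qquad b_x(f)=\sum_{m\text{ marked}}f(x^{(m)},m).$$

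Let $A_t$ and $B_t$ be the averages of $a_x$ and $b_x$ over $P_t$. Put $\Gamma_t=s_tA_t-B_t$, so that $\Gamma_0=0$.

For $f^*=\mathbf 1_{\{R\le\rho\}}$ we have $a_x(f^*)=\varphi(x)\mathbf 1_{\{R(x)\le\rho\}}$ and $b_x(f^*)\le\rho+1$. It thus suffices to prove $\mathbb E[\Gamma_{t^*}(f^*)]\le G^{O(1)}\nu^{-1/8}$.

*(i) One offspring.* Define $(K_tf)(x,m)=\mathbb E[f(z,m)]$, where $z$ is obtained from $x$ as follows. With probability $p_c$, apply crossover with a uniform *partner* from $P_t$. Then apply mutation. Cell $m$ is exempt from both operations. Since nothing changes with probability at least $q$, we have $K_tf\ge qf$.

For an offspring $z$ of $P_t$ and a fixed $m$, the parent that supplies cell $m$ and the other parent are independent and uniform. Cell $m$ of $z$ is fresh exactly if it was fresh and is not mutated. It is marked exactly if it was marked and is not mutated, or if it was fresh and deficient and is repaired. Hence, given $P_t$,

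$$\mathbb E[a_z(f)]=(1-p)A_t(K_tf),\qquad\mathbb E[b_z(f)]=(1-p)B_t(K_tf)+\tfrac c9A_t(K_tf). \tag{7}$$

Put $U_t=\mathrm{Id}+g(1-p)K_t$. For $f\ge0$ we have $U_tf\le(1/q+g)K_tf$, that is,

$$\sigma U_tf\le\tfrac{cg}9K_tf. \tag{8}$$

*(ii) One round.* Let $z_1,\dots,z_\ell$ be the offspring of the round that starts with $P_t$. Put $\gamma_z=s_{t+1}a_z-b_z$, and let $\bar\gamma$ be the mean of $\gamma_z$ for an offspring of $P_t$. The sampling error of the round is the signed measure

$$\mathcal E_t=\frac1\mu\sum_{i=1}^\ell(\gamma_{z_i}-\bar\gamma).$$

Let $\theta_t$ be the value of $D_{\max}$ in $P_{t+1}$, and let $S_t$ be multiplication by $\mathbf 1_{\{D\le\theta_t\}}$. Take any $f\ge0$ and write $f'=S_tf$.

Every survivor $x$ has $D(x)\le\theta_t$, so $a_x(f)=a_x(f')$. Conversely, a member of $P_t$ or an offspring with $b_x(f')>0$ has $D(x)\le\theta_t-1$. It therefore survives the round under any tie-breaking rule. These two facts, followed by Eqs. (7) and (8), give

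$$\begin{aligned}
\Gamma_{t+1}(f)&\le s_{t+1}A_t(f')-B_t(f')+\frac1\mu\sum_i\gamma_{z_i}(f')\\
&=s_{t+1}A_t(U_tf')-B_t(U_tf')-\tfrac{cg}9A_t(K_tf')+\mathcal E_t(f')\\
&\le\Gamma_t(U_tS_tf)+\mathcal E_t(S_tf).
\end{aligned}$$

This holds in every run and for all $f\ge0$ simultaneously. Iterating it yields

$$\Gamma_{t^*}(f^*)\le\sum_{t<t^*}\mathcal E_t(F_t),\qquad F_t=S_tU_{t+1}S_{t+1}\cdots U_{t^*-1}S_{t^*-1}f^*. \tag{9}$$

The function $F_t$ depends on the future of the run, so $\mathcal E_t(F_t)$ need not have mean zero. We bound it uniformly over all futures.

*(iii) The form of $F_t$.* Expanding the operators $U$ gives

$$F_t=\sum_{V\subseteq\{t+1,\dots,t^*-1\}}(g(1-p))^{|V|}F_{t,V}.$$

To describe $F_{t,V}(x,m)$, let $k=|V|$. Generate $x_0=x,x_1,\dots,x_k$ by the kernels $K_i$, $i\in V$, in increasing order of $i$. Then $F_{t,V}(x,m)$ is the probability that

$$D(x_j)\le\theta'_j\quad(0\le j\le k)\qquad\text{and}\qquad R(x_k)\le\rho, \tag{10}$$

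where each $\theta'_j$ is a minimum of some of the thresholds $\theta_i$. By Eq. (4),

$$\sum_V(|V|+2)g^{|V|}\le2(1+2g)^\tau\le2G^2. \tag{11}$$

Define $\tilde F_{t,V}(x)$ in the same way, but without exempting cell $m$, and use the same random choices for both sequences. Suppose that all partners are fresh at $m$ and that no mutation hits $m$. Then cell $m$ stays fresh in both sequences, so they have the same values of $D$ and $R$. Hence

$$|F_{t,V}(x,m)-\tilde F_{t,V}(x)|\le kv_m .$$

Summed over $t$, the total variation of $\mathcal E_t$ on the pairs with second entry $m$ is at most

$$2\tau g\,s_\tau/d+X_m/\mu+\tau g\,u_m\le G^{O(1)}u_m,$$

where we used $s_\tau\le cG$ and $1/d\le u_m/c$. By Eqs. (5) and (11), replacing every $F_{t,V}$ by $\tilde F_{t,V}$ changes the sum in Eq. (9) by at most $G^{O(1)}\nu^{-1/4}$ in expectation.

*(iv) A uniform bound on the sampling error.* Fix $t$ and $V$. Let $\omega$ collect all random choices in the $k$ steps except the partners. These are the crossover decisions, the crossover coins and the mutations. The law of $\omega$ does not depend on the run.

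Given $\omega$, each cell of $x_j$ is a fixed function of one cell of $x$ or of one cell of a partner. Each of the $k+2$ quantities in Eq. (10) is therefore the sum of two nonnegative terms. One is a function $\phi_j(x)$ determined by $\omega$. The other depends only on $\omega$ and the partners.

So, whatever the partners and thresholds are, the set of $x$ satisfying Eq. (10) belongs to

$$\mathcal O_\omega=\big\{\{x:\phi_j(x)\le o_j\text{ for }0\le j\le k+1\}:o\in\mathbb R^{k+2}\big\}.$$

This family contains the empty set, which covers the case of an infinite partner term. It induces at most $(\ell+1)^{k+2}$ subsets on any $\ell$ points. Averaging over the partners and $\omega$ gives

$$\mathcal E_t(\tilde F_{t,V})\le\mathbb E_\omega\sup_{O\in\mathcal O_\omega}\mathcal E_t(\mathbf 1_O). \tag{12}$$

The right side no longer involves later rounds.

The total variation norm of $\gamma_z$ is at most $s_\tau+R(z)$. By Eq. (6), its second moment is at most $G^{O(1)}$. Suppose first that the round is a single generation, so that the $z_i$ are i.i.d. given $P_t$. Write each $\gamma_{z_i}$ as the mean of a random point mass with weight $\pm\|\gamma_{z_i}\|$. By Jensen's inequality, passing to these point masses can only increase the expected supremum. Eq. (3) then bounds the mean of the right side of Eq. (12) by

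$$G^{O(1)}\frac{\sqrt{(k+2)\ell\ln(\ell+1)}}\mu\le G^{O(1)}(k+2)\,g\,\mu^{-1/8}. \tag{13}$$

Now suppose that the round has several generations. Each population in it shares at least $\mu-\ell$ members with $P_t$. We can thus couple the $z_i$, one after another, with i.i.d. offspring $z_i'$ of $P_t$ so that $\Pr[z_i\ne z_i']\le2\ell/\mu$. The expected number of mismatches is at most $2\ell^2/\mu\le8$. By the Cauchy–Schwarz inequality and Eq. (6), they change the expected supremum by at most $G^{O(1)}\sqrt\ell/\mu$. So the bound in Eq. (13) holds in this case too.

Summing Eq. (13) over $V$ with weights $g^{|V|}$, and then over $t$, gives $G^{O(1)}\mu^{-1/8}$ by Eqs. (4) and (11). Together with (iii), this proves the claim. □

**From marks to distance.** Let $\tau/2\le t<\tau$. Then $s_t\ge L\lceil1/g\rceil\sigma\ge cqL/18$. Put $\rho=\kappa s_t/32$. This is $\Omega(\kappa L)$ and tends to infinity with $L$. Let $x,y$ be independent uniform members of $P_t$.

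By Eq. (5), Markov's inequality and $1/\kappa\le G$, the following two events have probability $1-o(1)$:

- $x$ has at most $\kappa d/4$ cells that are not fresh;
- every position that is marked in $x$ is fresh in $y$, and hence $H(x,y)\ge R(x)$.

If $D(x)>\kappa N/2$, then $x$ has more than $\kappa d/2$ deficient cells. On the first event, this implies $\varphi(x)\ge\kappa/4$. Claim 3 now gives

$$\Pr[D(x)>\kappa N/2,\ R(x)\le\rho]\le\frac{4(\rho+2)}{\kappa s_t}+o(1)=\frac18+o(1).$$

Replacing $P_t$ by the population at the start of a later generation of the same round changes the law of $(x,y)$ by at most $2\ell/\mu\le4/\sqrt\mu$ in total variation. Thus, for $L_0$ large enough, at the start of every generation in the second half of the window,

$$\Pr\big[D(x)\le\kappa N/2\ \text{ or }\ H(x,y)>\rho\big]\ge3/4. \tag{14}$$

**From distance to progress.** Suppose that $\bar D\le3\kappa N/4$ at the end of the window with probability at least $1/2$. Then the expected decrease is at least $\kappa N/8$. This is $\Omega(\sqrt{\kappa L}\,\Delta/w)$, because $N\ge e^L$, $\kappa\ge L^{-2/3}$ and $\Delta\le4Lw$.

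Otherwise, $\bar D>3\kappa N/4$ throughout the window with probability at least $1/2$. By Eq. (14), in each generation of the second half we have, with probability at least $1/4$,

$$\sqrt{H(x,y)}+(\bar D-D(x))^+\ge\min\{\sqrt\rho,\kappa N/4\}=\Omega(\sqrt{\kappa L}).$$

Summing Lemma 3 over these $\Delta/(2\lambda)$ generations proves Lemma 4. □

#### A.2.5 Proof of Theorem 1

It suffices to bound the length of one phase. Since $\Lambda\le\max\{1,\ln w\}$, we have $N\ln w=O(wN/\sqrt\Lambda)$. If $p_c=0$ or $\lfloor\eta\Lambda\rfloor<L_0$, then $\Lambda=O(1)$, and Lemma 2 with $\alpha=1$ gives the result.

Otherwise $L=\Theta(\Lambda)$. Apply Lemma 4 repeatedly while $\bar D\ge L^{-2/3}N$. We have $\sqrt a-\sqrt b\ge(a-b)/(2\sqrt a)$ for $0\le b\le a$ and $a>0$. A period of $\Delta$ evaluations that starts at $\bar D=\kappa N$ therefore decreases $\sqrt{\bar D}$ in expectation by

$$\Omega\Big(\frac{\sqrt{\kappa L}\,\Delta}{w\sqrt{\kappa N}}\Big)=\Omega\Big(\frac\Delta w\sqrt{\frac LN}\Big).$$

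Initially $\sqrt{\bar D}\le\sqrt N$. By additive drift, the expected total length of these periods is $O(wN/\sqrt L)$.

Afterwards some member has $D\le L^{-2/3}N$. Apply Lemma 2 with $\alpha=L^{-2/3}$, for which $\alpha\ln(2/\alpha)=O(L^{-1/2})$. Adding the two phases and the $\mu$ initial evaluations completes the proof. □

#### A.2.6 Proof of Theorem 2

We use the deficits of Phase 1.

*(a)* Every initial cell has deficit at least $r$. Crossover only copies cells, and a mutation lowers a deficit by at most one. Each position must therefore be mutated at least $r$ times during the run. An offspring receives $c$ mutations on average, so Wald's identity gives $\mathbb E[T]\ge rd/c$.

Moreover, for each of the $d$ positions, consider the index of the first offspring mutated there. These indices are independent geometric variables with parameter $p$. Their maximum is at most $T$ and has mean $\Omega(d\ln d)$.

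*(b)* We count descendants with exponential weights, in the spirit of the family-tree bounds of Witt (2006) and Antipov & Doerr (2021). Let $\Phi_t$ be the sum of $2^{-D(x)}$ over the population after $t$ generations. Then $\Phi_0\le\mu2^{-N/8}$.

Without crossover, the expected weight of an offspring is at most $(1+p)^d\le e^c$ times the weight of its parent. Hence

$$\mathbb E[\Phi_t]\le(1+e^ch)^t\Phi_0\le(1+h)^{e^ct}\mu2^{-N/8}.$$

This is at most $1/2$ for all $t\le t_0=N/(16e^c\log_2(1+h))$. A population that contains an optimum has $\Phi_t\ge1$. So, with probability at least $1/2$, more than $t_0$ generations are needed, and $\mathbb E[T]\ge\lambda t_0/2$. The bound follows from $\lambda/\ln(1+h)\ge w/(1+\ln(1+h))$. □

#### A.2.7 Proof of Theorem 3

*(a)* Call a cell *short* if one of its counts is below $r$. An architecture without short cells is optimal. Each initial count is below $r$ with probability at most $2/M$. An initial individual is thus optimal with probability at least $(1-2/M)^{3(M-1)}\ge3^{-6}$. The first generation therefore contributes at most $e^{-\Omega(\mu)}\lambda$ to $\mathbb E[T]$.

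Let $k=\lceil\frac12\log_2\lambda\rceil$. Call a pair of individuals *good* if they have at most $k$ short cells in total and no position is short in both. Cells are short independently, each with probability at most $6/M$. A fixed pair therefore fails to be good with probability at most

$$36/M+12^k/k!=O(1/M),$$

where we used $\lambda\ge M^\beta$. If the initial population contains a good pair, each offspring of the first generation is optimal with probability at least $p_c(1-p)^d\mu^{-2}2^{-k}$.

Split the first four individuals into two pairs, and consider the other $\mu-4$ separately. The probability that there is no optimum after the first generation is at most

$$(1-3^{-6})^{\mu-4}\Big(O(M^{-2})+e^{-\Omega(\sqrt\lambda/\mu^2)}\Big)=O\big(e^{-\Omega(\mu)}M^{-2}\big),$$

because $\mu+\sqrt\lambda/\mu^2\ge\lambda^{1/6}\ge M^{\beta/6}$. In that event, Theorem 1 bounds the expected remaining time by $O(\mu^2\lambda(M^2+rM))$. Multiplying the two bounds proves (a).

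*(b)* An optimum has $n_A^m\ge r$ in every cell. An initial cell has $n_A^m\le r/2$ with probability at least $1/(M+1)$. With probability at least $(1-e^{-1/3})^\mu$, every initial individual has such a cell. Condition on an initial population of this kind, and fix one such position for each individual.

Without crossover, an optimum descends from a single initial individual. Along its line of descent, the position fixed for that individual is mutated at least $r/2$ times. This takes at least $r/2$ generations. Moreover, an offspring receives at most $\mu p$ mutations at the fixed positions on average. By Wald's identity, at least $r/(2\mu p)$ offspring are needed in expectation. Hence

$$\mathbb E[T]\ge(1-e^{-1/3})^\mu\cdot\frac r2\max\Big\{\lambda,\frac d{c\mu}\Big\}\ge e^{-O(\mu)}\,r(\lambda+M).\qquad\square$$
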